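# Learning with All Sliced Wasserstein Gradients from One Differentially Private Release

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a sliced Wasserstein loss has sensitivity $O(1/m)$ with respect to a target sample of size $m$. Making it private by noise addition nevertheless produces an error that grows with the numbers of parameters and of training steps. We show that, for generative modeling in a fixed dimension, both dependences can be removed. We construct one $(\varepsilon,\delta)$-differentially private synthetic dataset on which the gradients of all regular generators, at all parameter values, agree with the true ones up to $\mathrm{polylog}(m/\delta)/(m\varepsilon)$. Regular generators include bi-Lipschitz maps of Gaussian noise, and the data need only be bounded. The rate is optimal up to logarithms. It is polynomially faster than the best possible rate for releasing the data in sliced Wasserstein distance, and it fails in every dimension $d\ge2$ if regularity is dropped.

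## 1 Introduction

A generative model trained on personal data may disclose the records it was trained on. Differential privacy [1] limits this risk, and it can be enforced in two ways. One may perturb each gradient used in training, so that the error grows with the size of the model and the length of the optimization. One may instead release a private substitute for the data once, which must then be accurate for every model that the optimizer might visit.

We study this choice for the sliced Wasserstein distance [2, 3],
$$SW_q^q(\mu,\nu)=\int_{\mathbb S^{d-1}}W_q^q(\mathrm{Pr}_\vartheta\#\mu,\mathrm{Pr}_\vartheta\#\nu)\,d\vartheta,$$
where $\mathrm{Pr}_\vartheta(x)=\vartheta\cdot x$ and $d\vartheta$ is the uniform probability measure. Let $\mathbf Z=(z_1,\dots,z_m)$ be a private sample in the unit ball $\mathbb B\subset\mathbb R^d$, with empirical measure $P_{\mathbf Z}$. A generator $g_\theta$, $\theta\in\mathbb R^p$, maps public noise $X$ to an output with law $\mu_\theta$. It is trained on
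$$\mathscr L_{\mathbf Z}(\theta)=SW_2^2(\mu_\theta,P_{\mathbf Z}).$$

Rodríguez-Vítores, Lalanne and Loubes [4] proved that, for bounded activations and Jacobians of norm at most $L$, replacing one record moves the gradient of such a loss by $O(L/m)$. Over $T$ steps, their Gaussian mechanism has an error of order $L\sqrt{pT}/(m\varepsilon)$ per gradient. Their bound suggests the following question.

*Can the whole dataset be replaced by a private synthetic one, while moving every gradient no more than the bound allows for replacing a few records?*

### 1.1 Contributions

**1) One release for all gradients.** The answer is positive for regular generators, with "a few" meaning $\mathrm{polylog}(m/\delta)/\varepsilon$ (Theorem 4.1). The mechanism does not know the model, and the error involves neither $p$ nor $T$.

**2) Private training with any number of parameters.** Minimizing the loss on the synthetic dataset has excess loss $\widetilde O(1/(m\varepsilon))$ over any uniformly regular family of generators (Corollary 6.1).

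**3) Lower bounds.** The rate $1/(m\varepsilon)$ cannot be improved. Moreover, for a generator whose output is uniform on a segment, the worst-case error is at least of order $m^{-7/8}/\sqrt{\log m}$ for infinitely many $m$ (Proposition 4.2).

### 1.2 Related Work

The closest works are [4] and two recent papers on private synthetic data. Ding, He and Zhu [5] proved that the minimax $SW_1$ error is $(m\varepsilon)^{-(d+1)/(2d)}$ up to logarithms. Rosenblatt, Witter and Musco [6] obtained the dimension-free rate $\widetilde O((m\varepsilon)^{-1/2})$. Since $SW_1$ controls all gradients, we have the following comparison for fixed $d\ge2$, up to logarithms.

| Method | Gradient error | Generators |
|---|---|---|
| Noisy gradients [4] | $L\sqrt{pT}/(m\varepsilon)$ | bounded or clipped |
| Synthetic data in $SW_1$ [5] | $L(m\varepsilon)^{-(d+1)/(2d)}$ | all |
| This work | $L/(m\varepsilon)$ | regular |

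For $d=1$, our question is answered by the known $W_1$ rates [7, 8]. Other methods train generators on noisy projections [9, 10] or noisy kernel means [11]. We know of no earlier near-parametric guarantee that holds uniformly over sliced Wasserstein gradients when $d\ge2$.

Several of our tools come from earlier work.

- Noisy Chebyshev moments, with variance proportional to the degree, are used in [8] and, along random directions, in [6]. We release them as polynomials on the whole sphere.
- For $d\ge4$ we start from the relative-error mechanism of [12] and apply a one-step correction in the sense of semiparametric statistics [13]. The mechanism of [12] is also used in [5] for ReLU queries, and the near-parametric rate for those queries when $d\le3$ is due to [5].
- The smoothing property of the Radon transform is classical [14]. Regularity of the sliced velocity field is studied in [15], notably for targets whose projected densities are bounded below.
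- Our counterexample uses a fingerprinting argument [16] and is related to lower bounds for private halfspace counting [17].

## 2 Differential Privacy

Two datasets are neighbors if they differ by the replacement of one record.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathbf Z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf Z')\in E)+\delta$ for all neighbors $\mathbf Z,\mathbf Z'$ and all events $E$.

Privacy parameters add under composition and are preserved by post-processing [18]. We use two known mechanisms.

**Lemma 2.2 (Gaussian mechanism [18, Theorem 3.22]).** *Let a vector-valued statistic change by at most $\Delta$ in Euclidean norm between neighbors, and let $\varepsilon<1$. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ to its coordinates is $(\varepsilon,\delta)$-DP.*

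**Lemma 2.3 (Relative error [12, Theorem 3.1]).** *Let $\mathcal F$ be a family of subsets of a finite set $\mathcal X$. Let $0<\varepsilon\le1$, $\delta,\eta\in(0,1)$ and $\zeta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP mechanism on $\mathcal X^m$ whose output $(y_E)_{E\in\mathcal F}$ satisfies, with probability at least $1-\eta$,*
$$|y_E-P_{\mathbf Z}(E)|\le\zeta P_{\mathbf Z}(E)+\frac{C}{\zeta m\varepsilon}\log^{C}\frac{m|\mathcal X||\mathcal F|}{\zeta\varepsilon\delta\eta}\qquad\text{for all }E\in\mathcal F,$$
*where $C$ is an absolute constant.*

## 3 Sliced Wasserstein Gradients

Let $G^{\mathbf Z}_\vartheta$ and $Q^{\mathbf Z}_\vartheta$ be the distribution and quantile functions of $\mathrm{Pr}_\vartheta\#P_{\mathbf Z}$. For a source measure $\mu$ whose projections are atomless in almost every direction, put $F(\vartheta,b)=\mu\{x:\vartheta\cdot x\le b\}$ and
$$V_{\mu,\mathbf Z}(x)=\int\vartheta\;Q^{\mathbf Z}_\vartheta\big(F(\vartheta,\vartheta\cdot x)\big)\,d\vartheta .$$
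The gradient of the loss is
$$\nabla\mathscr L_{\mathbf Z}(\theta)=2\,\mathbb E\Big[\mathcal J_\theta g_\theta(X)^{\top}\Big(\tfrac1d\,g_\theta(X)-V_{\mu_\theta,\mathbf Z}(g_\theta(X))\Big)\Big],\tag{1}$$
see [19, Chapter 5]. This is the population version of the formula in [4]. Following their convention, we call (1) the gradient whenever it is defined. If the Jacobian has spectral norm at most $L$, then
$$|\nabla\mathscr L_{\mathbf Z}(\theta)-\nabla\mathscr L_{\mathbf Z'}(\theta)|\le2L\,\|V_{\mu_\theta,\mathbf Z}-V_{\mu_\theta,\mathbf Z'}\|_{L^1(\mu_\theta)}.\tag{2}$$
Equality holds at $\theta=0$ for a model $g_\theta(x)=x+\theta Lh(x)$ with $X\sim\mu$ and a suitable field $|h|\le1$. Preserving the gradients of all models with output law $\mu$ is therefore the same as preserving $V_{\mu,\mathbf Z}$ in $L^1(\mu)$.

**Definition 3.1 (Regular sources).** For $\kappa\ge1$, let $\mathcal R_\kappa$ be the set of probability measures with a Borel density $\rho$ satisfying the following, where $f(\vartheta,b)$ is the integral of $\rho$ over the hyperplane $\{\vartheta\cdot x=b\}$:

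- **(R1)** $\rho(x)\le\kappa\rho(x')$ whenever $|x-x'|\le1/(1+|x|)$.
- **(R2)** $\rho(x)\le\kappa e^{-|x|^2/\kappa}$ for all $x$.
- **(R3)** $\min(F,1-F)\le\kappa f$ for all $(\vartheta,b)$.

The density need not be continuous.

**Proposition 3.2.** *Let $\Lambda\ge1$ and $Y\sim\mathcal N(0,I_d)$. The following laws belong to $\mathcal R_\kappa$ for some $\kappa=\kappa(d,\Lambda)$:*

*(a) the law of $g(Y)$, where $g:\mathbb R^d\to\mathbb R^d$ is a bijection, $g$ and $g^{-1}$ are $\Lambda$-Lipschitz, and $|g(0)|\le\Lambda$;*

*(b) the law of $U+sY$, where $U$ is independent of $Y$, $|U|\le\Lambda$ and $\Lambda^{-1}\le s\le\Lambda$.*

Case (a) covers bi-Lipschitz normalizing flows, including piecewise linear ones. Case (b) covers every bounded generator followed by Gaussian noise.

## 4 A Private Surrogate for the Dataset

Throughout, $d\ge2$, $m\ge3$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Positive constants $c,C$ depend only on $d$ and $\kappa$, and may change from line to line.

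**Theorem 4.1.** *Algorithm 1 below is $(\varepsilon,\delta)$-DP. For every $\mathbf Z\in\mathbb B^m$ and every $\kappa\ge1$, its output $\widetilde{\mathbf Z}\in\mathbb B^m$ satisfies*
$$\mathbb E\,\sup_{\mu\in\mathcal R_\kappa}\|V_{\mu,\mathbf Z}-V_{\mu,\widetilde{\mathbf Z}}\|_{L^1(\mu)}\le C\,\frac{\log^{\gamma}(m/\delta)}{m\varepsilon},\tag{3}$$
*where $\gamma$ depends only on $d$.*

The next result applies to any private estimator of the field, whether or not it comes from synthetic data. By its *risk* we mean the supremum over $\mathbf Z$ of its expected $L^1(\mu)$ error.

**Proposition 4.2.**

*(a) Let $\mu\in\mathcal R_\kappa$, $m\varepsilon\ge1$ and $\delta\le\varepsilon/10$. Every $(\varepsilon,\delta)$-DP estimator of $V_{\mu,\mathbf Z}$ has risk at least $c/(m\varepsilon)$.*

*(b) Let $\mu$ be uniform on a segment. For infinitely many $m$, every $(1,1/m)$-DP estimator of $V_{\mu,\mathbf Z}$ has risk at least $c\,m^{-7/8}/\sqrt{\log m}$.*

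**Remark 4.3 (The role of slicing).** Treating the directions separately gives $\|V_{\mu,\mathbf Z}-V_{\mu,\mathbf Z'}\|_{L^1(\mu)}\le SW_1(P_{\mathbf Z},P_{\mathbf Z'})$. By the lower bound of [5], no mechanism makes the right side as small as (3). The theorem relies on cancellation between the errors in different directions.

**Remark 4.4 (Finite source samples).** The gradient in [4] is computed from $n$ inputs. In each direction, it uses the average of $Q_\vartheta$ over the rank interval of $\vartheta\cdot g_\theta(X_i)$, where (1) uses $Q_\vartheta(F(\vartheta,\vartheta\cdot g_\theta(X_i)))$. For fresh independent inputs, the latter values form an i.i.d. sample of the projected target. The mean absolute difference is at most the $W_1$ error of this sample, whose expectation is at most $n^{-1/2}$. So the empirical gradient is within $O(L/\sqrt n)$ of (1) in expectation. Increasing $n$ costs no privacy.

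**Remark 4.5 (Computational complexity).** Algorithm 1 minimizes over a finite but exponentially large set of datasets. We make no claim of computational efficiency.

## 5 Private Sliced Quantiles

The field is linear in the quantile functions, but these depend on the data in a nonlinear way, and they jump wherever the projected data have a gap. We first identify a weak norm in which it suffices to know them. We then estimate them privately in that norm.

### 5.1 General method

Put $\ell=\log m$ and $\beta=(d-1)/2$. Let $K_*$ be the power of two in $[m^2,2m^2)$, and let $S(r)=1/(1+e^{-r})$. Define continuous functions $e_k$ on $[0,1]$ by
$$e_k(S(r))=\sqrt2\,\sin\frac{k\pi(r+\ell)}{2\ell}\quad\text{for }|r|\le\ell,\qquad e_k=0\text{ elsewhere},$$
and set
$$q_k^{\mathbf Z}(\vartheta)=\int_0^1e_k(s)\,Q^{\mathbf Z}_\vartheta(s)\,ds.$$
Let $\mathcal P_K\subset L^2(d\vartheta)$ be the space of polynomials of degree at most $K$ on the sphere. Write $\Pi_K$ for its orthogonal projection and $D_K\le CK^{d-1}$ for its dimension. For a family $q=(q_k)_{k\le K_*}$, define the seminorm
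$$\|q\|_*=\sum_{K\in\{1,2,4,\dots,K_*\}}K^{-\beta}\Big(\sum_{k\le K}\|\Pi_Kq_k\|_2^2\Big)^{1/2}.$$

**Proposition 5.1.** *For all $\mathbf Z,\mathbf Z'\in\mathbb B^m$ and $\mu\in\mathcal R_\kappa$,*
$$\|V_{\mu,\mathbf Z}-V_{\mu,\mathbf Z'}\|_{L^1(\mu)}\le C\ell^{6d+1}\big(\|q^{\mathbf Z}-q^{\mathbf Z'}\|_*+1/m\big).$$

The right side does not involve $\mu$. This is why a single release serves all generators.

### 5.2 The mechanism

Let $\mathcal X=\mathbb B\cap m^{-1}\mathbb Z^d$. Let $\mathcal F$ be the family of intersections of $\mathcal X$ with open or closed halfspaces, so that $|\mathcal F|\le m^C$. Write $T_j$ for the Chebyshev polynomials and $\Gamma^{\mathbf Z}_\vartheta(t)=\int_{-1}^tG^{\mathbf Z}_\vartheta$. For a function $D$ on an interval, put
$$[D]=\sup_{t_0<\dots<t_n}\Big(\sum_i|D(t_i)-D(t_{i-1})|^2\Big)^{1/2}\ \text{ if }d=2,\qquad [D]=\sup D-\inf D\ \text{ if }d=3.$$

**Algorithm 1.** All minimizations are over $\mathbf Z'\in\mathcal X^m$, with ties broken by a fixed order.

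1. Round each coordinate of each record toward zero, so that $\mathbf Z\in\mathcal X^m$.

2. For $1\le j<K_*$, let $M_j(\vartheta)=\frac1m\sum_iT_j(\vartheta\cdot z_i)$, an element of $\mathcal P_j$. Draw independent standard Gaussian vectors $W_j$ in the Euclidean spaces $\mathcal P_j$ and set
$$\check M_j=M_j+\sigma\sqrt j\,W_j,\qquad\sigma=\frac4{m\varepsilon}\sqrt{2(1+\log K_*)\log(2.5/\delta)},$$
$$\check G_\vartheta(\cos\phi)=1-\frac\phi\pi-\frac2\pi\sum_{j<K_*}\check M_j(\vartheta)\frac{\sin j\phi}j,\qquad0\le\phi\le\pi.$$

3. If $d\le3$, put $\check\Gamma_\vartheta(t)=\int_{-1}^t\check G_\vartheta$. Return a minimizer $\widetilde{\mathbf Z}$ of $\int[\Gamma^{\mathbf Z'}_\vartheta-\check\Gamma_\vartheta]^2d\vartheta$.

4. If $d\ge4$, put $I=\lceil\log_2m\rceil$. For each $\zeta=2^{-2},\dots,2^{-I-1}$, obtain $(y_{\zeta,E})_{E\in\mathcal F}$ from Lemma 2.3, with budget $(\varepsilon/2I,\delta/2I)$ and $\eta=1/(mI)$. Let the pilot dataset $\mathbf Z^0$ minimize
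$$\max_{\zeta,E}\ \zeta\big(|y_{\zeta,E}-P_{\mathbf Z'}(E)|-\zeta P_{\mathbf Z'}(E)\big).\tag{4}$$
Writing $G^0=G^{\mathbf Z^0}$, set
$$\hat q_k(\vartheta)=q_k^{\mathbf Z^0}(\vartheta)-\int_{-1}^1e_k(G^0_\vartheta(t))\,\big(\check G_\vartheta(t)-G^0_\vartheta(t)\big)\,dt.$$
Return a minimizer $\widetilde{\mathbf Z}$ of $\|q^{\mathbf Z'}-\hat q\|_*$.

**Proposition 5.2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. If $m\varepsilon\ge1$ and $\mathbf Z\in\mathcal X^m$, then, for an absolute constant $\gamma_0$,*
$$\mathbb E\|q^{\mathbf Z}-q^{\widetilde{\mathbf Z}}\|_*\le C\,\frac{\log^{\gamma_0}(m/\delta)}{m\varepsilon}.$$

The two branches deal with the nonlinearity differently. For $d\le3$, passing from integrated distribution functions to integrated quantile functions does not increase $[\,\cdot\,]$. For $d\ge4$, the linearization error at frequency $K$ is of order $K^{3/2}/(m\varepsilon)$, which the weight $K^{-\beta}$ absorbs.

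## 6 Generative Modeling via Post-Processing

Any training procedure run on $\widetilde{\mathbf Z}$ is private, including restarts and the selection of an architecture.

**Corollary 6.1.** *Suppose that $\mu_\theta\in\mathcal R_\kappa$ for all $\theta\in\Theta\subset\mathbb R^p$, and let $\mathsf r$ be the right side of (3).*

*(a) If the Jacobians have norm at most $L$, then*
$$\mathbb E\sup_{\theta\in\Theta}|\nabla\mathscr L_{\mathbf Z}(\theta)-\nabla\mathscr L_{\widetilde{\mathbf Z}}(\theta)|\le2L\,\mathsf r.$$

*(b) If $\hat\theta$ minimizes $\mathscr L_{\widetilde{\mathbf Z}}$ over $\Theta$ up to an error $\eta$, then*
$$\mathbb E\,\mathscr L_{\mathbf Z}(\hat\theta)-\inf_\Theta\mathscr L_{\mathbf Z}\le\eta+4\,\mathsf r\log m+C/m.$$

By (a), a stationary point found on the synthetic data is nearly stationary for the true loss, however long the search took.

## 7 Conclusion

For regular generators, all sliced Wasserstein gradients can be released together at the rate of a single private mean, up to logarithms. The result concerns a private target and a public source. It does not cover the autoencoder and fairness applications of [4], in which the network acts on private inputs. The power of the logarithm in our bound grows linearly with $d$, and we have not tested the method numerically. An efficient implementation and the optimal rate for irregular sources remain open.

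## A Counterexample for General Sources

We prove Proposition 4.2(b). Placing a planar configuration in $\mathbb R^d$ multiplies its field by $2/d$, and the field scales linearly with the data. We may therefore take $d=2$, data in $[0,1]^2$, and $\mu$ uniform on $\{0\}\times[0,1]$. For almost every $s$, the second coordinate of $V_{\mu,\mathbf Z}(0,s)$ is
$$v(s)=2\int_{\vartheta_2>0}\vartheta_2\,Q_\vartheta(s)\,d\vartheta,\qquad Q_\vartheta(s)=-2+\int_{-2}^2\mathbf 1\{G_\vartheta(t)<s\}\,dt.$$

**The data.** Let $H$ be a large integer and $k=\lfloor c_0H^2/\log H\rfloor$, with $c_0>0$ a small constant. For $1\le i<H$, put $k$ records at $(0,i/H)$ and $kH$ records at $(1,i/H)$. Add $k$ independent uniform points $y^1,\dots,y^k$ of the square. Then $m=kH^2$.

Describe a nonvertical line $\{\vartheta\cdot y=t\}$ by its heights $\alpha,\alpha'$ at $y_1=0$ and $y_1=1$. In these coordinates,
$$\vartheta_2\,dt\,d\vartheta=\frac{d\alpha\,d\alpha'}{2\pi(1+(\alpha'-\alpha)^2)^2}.$$
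Say that the line has type $(i,j)$ if $i$ left sites and $j$ right sites lie below it. For such a line, $G_\vartheta(t)$ belongs to $I_{ij}=H^{-2}[i+Hj,\ i+Hj+1]$, wherever the random points are. These intervals have disjoint interiors. Hence
$$\int_{I_{ij}}v\,ds=c_{ij}-\frac2m\int_{\text{type }(i,j)}\#\{a:y^a\text{ is below the line}\}\ \vartheta_2\,dt\,d\vartheta,\tag{5}$$
with deterministic constants $c_{ij}$.

For $1\le i,j\le H-2$, the lines of type $(i,j)$ have total weight of order $H^{-2}$. Under the normalized weight, $(U,U')=(H\alpha-i,H\alpha'-j)$ has a law on $[0,1]^2$ that depends only on $j-i$. Let $\psi=\mathbf 1_{(0,1]}-\mathbf 1_{(-1,0]}$. For $2\le i,j\le H-3$, put
$$\psi_{ij}(y)=\mathbb E_{U,U'}\,\psi\big(Hy_2-(j-i+U'-U)y_1-i-U\big),\qquad\Sigma_{ij}=\sum_a\psi_{ij}(y^a).$$
Then $\Sigma_{ij}$ is the second difference of the normalized integrals in (5) over the types $(i-1,j-1)$, $(i,j)$ and $(i+1,j+1)$. An estimator of the field with risk $\mathcal E$ thus gives private estimates with
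$$\mathbb E\sum_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le CmH^2\mathcal E.$$

**Size of the signal.** For fixed $y_1$, regard $\psi_{ij}$ as a function of $Hy_2-i-(j-i)y_1$. It is bounded by $1$, is supported in $[-1,2]$, has integral $0$ and has first moment $1$. Therefore $\psi_{ij}(y^a)$ is centered, with variance between $1/(3H)$ and $3/H$. Since $k\ge H$, we have $\mathbb E\Sigma_{ij}^4\le30(k/H)^2$. Hölder's inequality gives $\mathbb E|\Sigma_{ij}|\ge c\sqrt{k/H}$.

**Almost orthogonality.** For arbitrary signs $s_{ij}$, write $\Psi=\sum s_{ij}\psi_{ij}=\sum_n\Psi_n$, grouping the terms by $n=j-i$. Each $\Psi_n$ is an average of functions $R(Hy_2-\nu y_1)$, where $|\nu-n|\le1$ and both $R$ and a primitive of $R$ are bounded by $2$. Integrating the product of two such functions along the level lines of the first gives
$$|\langle\Psi_n,\Psi_{n'}\rangle_{L^2([0,1]^2)}|\le\frac{C}{1+|n-n'|}.$$
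Consequently $\|\Psi\|_2\le C\sqrt{H\log H}$. Also $\|\Psi\|_\infty\le4H$.

**Conclusion.** Take $s_{ij}=\operatorname{sign}\hat\Sigma_{ij}$. Compare the mechanism with its run on the dataset in which $y^a$ is replaced by an independent copy. Privacy gives
$$\mathbb E|\Psi(y^a)|\le e\,\mathbb E\|\Psi\|_1+4H/m\le C\sqrt{H\log H}.$$
On the other hand, $\sum_a\Psi(y^a)\ge\sum|\Sigma_{ij}|-2\sum|\hat\Sigma_{ij}-\Sigma_{ij}|$. Thus
$$cH^2\sqrt{k/H}\le Ck\sqrt{H\log H}+CmH^2\mathcal E.$$
For small $c_0$, the first term on the right is at most half of the left side. Since $m\le H^4$, we obtain $\mathcal E\ge c\sqrt{k/H}/m\ge c\,m^{-7/8}/\sqrt{\log m}$. ∎

## B Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 3.2.** (a) Let $\varphi$ be the standard Gaussian density. The law has a density within a factor $\Lambda^d$ of $\rho_0=\varphi\circ g^{-1}$, and $|x|/\Lambda-1\le|g^{-1}(x)|\le\Lambda(|x|+\Lambda)$. Together with the Lipschitz bound on $g^{-1}$, this gives (R1) and (R2).

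The $t$-neighborhood of $g^{-1}\{\vartheta\cdot x\le b\}$ lies in $g^{-1}\{\vartheta\cdot x\le b+\Lambda t\}$. Writing $\Phi$ for the normal distribution function, the Gaussian isoperimetric inequality gives
$$F(\vartheta,b+\Lambda t)\ge\Phi\big(\Phi^{-1}(F(\vartheta,b))+t\big).$$
Letting $t\to0$ proves (R3) for almost every $b$. It extends to every $b$, because $f$ is comparable to the hyperplane integral of $\rho_0$, which is continuous.

(b) The bound $|\nabla\log\rho(x)|\le(|x|+\Lambda)/s^2$ gives (R1), and (R2) is immediate. For $|b|\ge\Lambda$, the relevant tail of each Gaussian component is at most $C$ times its density. For $|b|\le\Lambda$ we have $f\ge c$. This proves (R3). ∎

### B.2 Proofs of Section 5.1

We may assume that $m$ exceeds a constant depending on $d$ and $\kappa$, since the left side of Proposition 5.1 is at most $2$.

Fix $\mu\in\mathcal R_\kappa$ and a Borel field $h$ with $|h|\le1$. Let $a(\vartheta,b)$ be the integral of $(\vartheta\cdot h)\rho$ over $\{\vartheta\cdot x=b\}$, so that $|a|\le f$. By (R1), $\rho$ is positive. Hence there is a unique $b(\vartheta,r)$ with $F(\vartheta,b(\vartheta,r))=S(r)$. Put
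$$u(\vartheta,r)=\frac af\big(\vartheta,b(\vartheta,r)\big).$$

Let $\|\cdot\|$ be the $L^2$ norm on $\mathcal D=\mathbb S^{d-1}\times[-\ell,\ell]$ for the measure $d\vartheta\,dr/(2\ell)$. Let $\mathsf P_K$ be the orthogonal projection onto the functions $\sum_{k\le K}c_k(\vartheta)e_k(S(r))$ with $c_k\in\mathcal P_K$.

Put $n=\lceil\ell^2\rceil$. Let $\chi$ be the convolution of $\mathbf 1_{[-\ell+1/2,\ell-1/2]}$ with $2n$ copies of a fixed smooth probability density, rescaled to have support in $[-\frac1{8n},\frac1{8n}]$. Then $\chi$ has compact support in $(-\ell,\ell)$, equals $1$ on $[-\ell+1,\ell-1]$, and satisfies $|\chi^{(j)}|\le(Cn)^j$ for $j\le2n$.

**Lemma B.1.** *For $1\le K\le K_*$, we have $\|\chi u-\mathsf P_K(\chi u)\|\le C\ell^{6d}K^{-\beta}$.*

**Proof.** Since $|u|\le1$, the claim is trivial for $K<\ell^8$. Otherwise put $N=K/\ell^5\ge\ell^3$. We approximate $u$ by a function that is analytic at scale $1/(N\ell)$.

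Call a quantity *negligible* if it is $O(e^{-c\ell^2})$. It remains so after multiplication by any fixed power of $m$. By (R2), the region $|x|>\ell$ contributes negligibly to $F$, $f$ and $a$.

*Step 1: local bounds.* Fix $(\vartheta_0,r_0)\in\mathcal D$. Write $s_0=S(r_0)$, $b_0=b(\vartheta_0,r_0)$ and $f_0=f(\vartheta_0,b_0)$. By (R3), $f_0\ge c/m$. Translating hyperplanes and applying (R1) on $|x|\le\ell$ therefore gives
$$f_0/(2\kappa)\le f(\vartheta_0,b)\le2\kappa f_0\qquad\text{for }|b-b_0|\le1/(2\ell).\tag{6}$$
In particular $\min(s_0,1-s_0)\ge f_0/(4\kappa\ell)$. So on $\mathcal D$,
$$\frac{dr}{db}=\frac f{F(1-F)}\le8\kappa\ell.\tag{7}$$

*Step 2: smoothing.* We need a high-order kernel that is nearly positive. Let $\omega=\sum_{i=0}^dc_i\varphi_{v_i}$, where $\varphi_v$ is the $\mathcal N(0,v)$ density and
$$v_0=1,\qquad v_i=i\Lambda\ \ (i\ge1),\qquad c_i=\prod_{j\ne i}\frac{v_j}{v_j-v_i}.$$
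The $c_i$ are the Lagrange weights for extrapolation to $v=0$, so $\hat\omega(\lambda)=1+O(\lambda^{2d+2})$. As $\Lambda\to\infty$, $c_0\to1$ and the other weights tend to $0$. Fix $\Lambda$ such that the negative part of $\omega$ has mass at most $1/(16\kappa^2)$.

Let $\Omega(y)=\int_{-\infty}^y\omega$. Define entire functions of $(\vartheta,b)\in\mathbb C^{d+1}$ by
$$F_N=\int_{|x|\le\ell}\Omega\big(N(b-\vartheta\cdot x)\big)\rho\,dx,\qquad f_N=\partial_bF_N,$$
$$a_N=\int_{|x|\le\ell}N\omega\big(N(b-\vartheta\cdot x)\big)(\vartheta\cdot h)\rho\,dx.$$

Let $b_1$ be real with $|b_1-b_0|\le1/(4\ell)$. For real $y$ and complex $|z|\le2$, we have $|\omega(y+z)|\le Ce^{-cy^2}$. Points with $|\vartheta_0\cdot x-b_1|>1/(4\ell)$ contribute negligibly, since $N\ge\ell^3$. So (6) gives
$$|f_N|+|a_N|+\ell^{-1}|\nabla_\vartheta F_N|\le Cf_0\tag{8}$$
for complex $(\vartheta,b)$ with $|\vartheta-\vartheta_0|\le1/(N\ell)$ and $|b-b_1|\le1/N$. In the same way, using the bound on the negative part of $\omega$,
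$$f_N(\vartheta_0,b_1)\ge f_0/(4\kappa),\qquad|F_N-F|(\vartheta_0,b_0)\le Cf_0/N.\tag{9}$$

By (9), the equation $F_N(\vartheta_0,b)=s_0$ has exactly one real solution $b_N$ within $1/(4\ell)$ of $b_0$, and
$$|b_N-b_0|\le4\kappa|F_N-F|(\vartheta_0,b_0)/f_0\le C/N.$$
Define $u_N(\vartheta_0,r_0)=(a_N/f_N)(\vartheta_0,b_N)$. By (8), (9) and Cauchy's estimate, $|\partial_b(a_N/f_N)|\le CN$ between $b_0$ and $b_N$. Therefore, on $\mathcal D$,
$$|u_N-u|\le C\,\frac{|a_N-a|+|f_N-f|+N|F_N-F|}{f},\tag{10}$$
where the right side is evaluated at $(\vartheta,b(\vartheta,r))$.

*Step 3: the smoothing error.* Partition $\{|x|\le\ell\}$ into at most $C\ell^{2d}$ Borel sets of diameter at most $1/(8\ell)$. Let $A$ be one of them and $w=\sup_A\rho$. Let $E(\vartheta,b)$ be the contribution of $A$ to one of $a_N-a$, $f_N-f$ or $N(F_N-F)$.

By the Fourier slice identity, the Fourier transform of $E$ in $b$ has modulus at most $|\hat v(\lambda\vartheta)|\,\mathsf m(\lambda/N)$. Here $v$ is $\rho\mathbf 1_A$ or $h\rho\mathbf 1_A$, and $\mathsf m(\lambda)$ is $|\hat\omega(\lambda)-1|$ or $|\hat\omega(\lambda)-1|/|\lambda|$. In both cases $\mathsf m(\lambda)\le C|\lambda|^\beta$. Since $2\beta=d-1$, Plancherel's theorem in polar coordinates gives
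$$\iint|E|^2\,db\,d\vartheta\le CN^{-2\beta}\|v\|_2^2\le CN^{-2\beta}w^2.$$

If the hyperplane $\{\vartheta\cdot x=b\}$ is within $1/(8\ell)$ of $A$, it contains a disc of radius $1/(8\ell)$ on which $\rho\ge w/\kappa$, by (R1). Then $f(\vartheta,b)\ge c\ell^{1-d}w$. For every other hyperplane, $E$ is negligible. Using (7) and the bound $f\ge c/m$ on $\mathcal D$, we get $\|E/f\|\le C\ell^{d-1}N^{-\beta}$. Summing over the partition in (10),
$$\|u-u_N\|\le C\ell^{3d}N^{-\beta}.\tag{11}$$

*Step 4: analyticity.* We claim that, around each $(\vartheta_0,r_0)\in\mathcal D$, the function $u_N$ is the restriction of a holomorphic function bounded by $C$ on a complex ball of radius $c/(N\ell)$.

Put $\lambda_0=f_N(\vartheta_0,b_N)$. By (8), (9) and Cauchy's estimate, there is $c_1>0$ such that
$$|f_N-\lambda_0|\le\lambda_0/2\qquad\text{for }|\vartheta-\vartheta_0|\le\frac{c_1}{N\ell},\quad|b-b_N|\le\frac{c_1}N.$$
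For complex $r$ with $|r-r_0|\le1$, (R3) gives
$$|S(r)-s_0|\le C\min(s_0,1-s_0)|r-r_0|\le Cf_0|r-r_0|.$$
With (8), this shows that $|F_N(\vartheta,b_N)-S(r)|\le\lambda_0c_1/(2N)$ on a ball of radius $c_2/(N\ell)$ around $(\vartheta_0,r_0)$, for small $c_2$. On this ball, the map
$$b\mapsto b-\big(F_N(\vartheta,b)-S(r)\big)/\lambda_0$$
is a $\frac12$-contraction of the disc $|b-b_N|\le c_1/N$ into itself. Its fixed point is a uniform limit of iterates, so it is holomorphic in $(\vartheta,r)$ and real for real arguments. Evaluating $a_N/f_N$ there gives a holomorphic function bounded by $C$.

To identify this function with $u_N$, let $(\vartheta,r)\in\mathcal D$ lie in the ball. By (6),
$$F\big(\vartheta,b_0+\tfrac1{8\ell}\big)\ge F\big(\vartheta_0,b_0+\tfrac1{16\ell}\big)-\mu\{|x|>\ell\}\ge s_0+cf_0/\ell>S(r).$$
The symmetric inequality also holds, so $|b(\vartheta,r)-b_0|\le1/(8\ell)$. The fixed point is thus within $1/(4\ell)$ of $b(\vartheta,r)$, and it is the solution selected in Step 2. This proves the claim.

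*Step 5: projection.* The spherical Laplacian is $\Delta=\sum_{i<j}(\vartheta_i\partial_j-\vartheta_j\partial_i)^2$. Apply Cauchy's estimate up to $2n$ times, reducing the radius by $c_2/(4nN\ell)$ each time. Each first-order operator costs a factor $CnN\ell$. With Leibniz's rule,
$$|\Delta^n(\chi u_N)|+|\partial_r^{2n}(\chi u_N)|\le C(CnN\ell)^{2n}.$$
Spherical harmonics of degree above $K$ have eigenvalues at least $K^2$ for $-\Delta$. The sines of index above $K$ have eigenvalues at least $(\pi K/2\ell)^2$ for $-\partial_r^2$. Hence
$$\|(1-\mathsf P_K)(\chi u_N)\|\le C(CnN\ell^2/K)^{2n}\le C(C/\ell)^{2n},$$
which is negligible. Together with (11) and $3d+5\beta\le6d$, this proves the lemma. ∎

**Proof of Proposition 5.1.** Let $h$ be the unit vector in the direction of $V_{\mu,\mathbf Z}-V_{\mu,\mathbf Z'}$, and zero where this difference vanishes. By Fubini's theorem and a change of variables,
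$$\|V_{\mu,\mathbf Z}-V_{\mu,\mathbf Z'}\|_{L^1(\mu)}=\iint u(\vartheta,r)\,(Q^{\mathbf Z}_\vartheta-Q^{\mathbf Z'}_\vartheta)(S(r))\,S'(r)\,dr\,d\vartheta.$$
Replacing $u$ by $\chi u$ changes the integral by at most $C/m$. Replacing $\chi u$ by $\mathsf P_{K_*}(\chi u)$, extended by zero, changes it by at most $C\ell^{6d+1}K_*^{-\beta}\le C\ell^{6d+1}/m$.

Write $\mathsf P_{K_*}(\chi u)=\sum_KU_K$ over dyadic $K$, with $U_1=\mathsf P_1(\chi u)$ and $U_K=(\mathsf P_K-\mathsf P_{K/2})(\chi u)$ for $K\ge2$. Lemma B.1 gives $\|U_K\|\le C\ell^{6d}K^{-\beta}$. Moreover, $U_K=\sum_{k\le K}c_ke_k$ with $c_k\in\mathcal P_K$ and $\sum_k\|c_k\|_2^2=\|U_K\|^2$. Its contribution to the integral is
$$\sum_{k\le K}\big\langle c_k,\Pi_K(q_k^{\mathbf Z}-q_k^{\mathbf Z'})\big\rangle.$$
Apply the Cauchy–Schwarz inequality and sum over $K$. ∎

### B.3 Proofs of Section 5.2

**Lemma B.2.** *If $d\in\{2,3\}$, then for all $\mathbf Z,\mathbf Z'\in\mathbb B^m$,*
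$$\|q^{\mathbf Z}-q^{\mathbf Z'}\|_*\le C\ell\Big(\int[\Gamma^{\mathbf Z}_\vartheta-\Gamma^{\mathbf Z'}_\vartheta]^2d\vartheta\Big)^{1/2}.$$

**Proof.** Fix $\vartheta$ and omit it from the notation. Put $D=\Gamma^{\mathbf Z}-\Gamma^{\mathbf Z'}$ and $D^*(s)=\int_0^s(Q^{\mathbf Z}-Q^{\mathbf Z'})$. We first show that $[D^*]\le[D]$.

For either dataset, Legendre duality gives
$$\int_0^sQ=\max_{|t|\le1}\big(st-\Gamma(t)\big).$$
For $0<s<1$, the maximizers form the interval $[Q(s),Q(s+)]$. If $t$ is a maximizer for both datasets, then $D^*(s)=-D(t)$.

The function $D^*$ is piecewise affine. Choose $0=s_0<\dots<s_J=1$ such that $D^*$ is monotone between consecutive points and has a local extremum at each interior $s_i$. At such a point its one-sided derivatives have weakly opposite signs, so one of the two intervals of maximizers contains the other. Let $t_i$ be a common maximizer, with $t_0=-1$ and $t_J=1$. The $t_i$ are nondecreasing and $D^*(s_i)=-D(t_i)$.

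Set $t(s_i)=t_i$. For $s_{i-1}<s<s_i$, let $t(s)$ be the first point of $[t_{i-1},t_i]$ at which $-D$ equals $D^*(s)$. Then $t(\cdot)$ is nondecreasing and $D^*=-D\circ t$. Hence $[D^*]\le[D]$.

Now let $R(y)=D^*(S(2\ell y/\pi-\ell))$ on $[0,\pi]$, extended to an even $2\pi$-periodic function. Integration by parts gives
$$q_k^{\mathbf Z}-q_k^{\mathbf Z'}=-\sqrt2\,k\int_0^\pi R(y)\cos ky\,dy.$$
For $k\le K$ we have $|e^{ik\pi/K}-1|\ge2k/K$. So Parseval's identity yields
$$\sum_{k\le K}|q_k^{\mathbf Z}-q_k^{\mathbf Z'}|^2\le CK^2\int_0^{2\pi}|R(y+\pi/K)-R(y)|^2dy.$$
For $d=3$, the integral is at most $C[D]^2$. For $d=2$, it is the integral over $[0,\pi/K]$ of a sum of $2K$ consecutive squared increments, so it is at most $C[D]^2/K$. In both cases the right side is at most $CK^{2\beta}[D]^2$. Integrate in $\vartheta$ and sum over the $O(\ell)$ values of $K$. ∎

**Proof of Proposition 5.2.**

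*Privacy.* Rounding preserves the neighboring relation. Since $|T_j|\le1$ on $[-1,1]$, the statistic $(j^{-1/2}M_j)_{j<K_*}\in\bigoplus_j\mathcal P_j$ has sensitivity at most $\frac2m\sqrt{1+\log K_*}$. By Lemma 2.2, step 2 is $(\varepsilon/2,\delta/2)$-DP. The calls to Lemma 2.3 use the other half of the budget. Everything else is post-processing.

*The noisy distribution function.* Write $G=G^{\mathbf Z}$. For $\alpha\in[0,\pi]$, the sine expansion
$$\mathbf 1\{\phi\le\alpha\}=1-\frac\phi\pi-\frac2\pi\sum_{j\ge1}\cos(j\alpha)\frac{\sin j\phi}j$$
holds in $L^2(0,\pi)$. Average it over $\alpha=\arccos(\vartheta\cdot z_i)$. This gives $\check G-G=\xi+\xi'$, where
$$\xi_\vartheta(\cos\phi)=-\frac{2\sigma}\pi\sum_{j<K_*}\frac{W_j(\vartheta)}{\sqrt j}\sin j\phi,\qquad\int_{-1}^1|\xi'_\vartheta|\,dt\le CK_*^{-1/2}\le\frac Cm.\tag{12}$$
By rotation invariance, every orthonormal basis $(Y_i)$ of $\mathcal P_j$ satisfies $\sum_iY_i(\vartheta)^2=D_j$ for all $\vartheta$. In particular, $W_j(\vartheta)$ has variance $D_j$.

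*The case $d\le3$.* Fix $\vartheta$ and a dyadic $H<K_*$. The terms $H\le j<2H$ contribute to $\int_{-1}^{\cos\phi}\xi_\vartheta$ the Gaussian process
$$X_H(\phi)=-\frac{2\sigma}\pi\sum_{H\le j<2H}\frac{W_j(\vartheta)}{\sqrt j}\int_\phi^\pi\sin(jy)\sin y\,dy.$$
The last integral is $O(1/j)$. Thus
$$\mathbb EX_H(\phi)^2\le C\sigma^2H^{d-3},\qquad\mathbb EX_H'(\phi)^2\le C\sigma^2H^{d-1}.$$
The supremum of $|X_H|$ exceeds its maximum on a grid of spacing $\pi/H^2$ by at most $CH^{-1}\|X_H'\|_2$. The usual bound on a maximum of Gaussian variables then gives $\mathbb E\|X_H\|_\infty^2\le C\ell\sigma^2H^{d-3}$.

For $d=3$, this says that $\mathbb E[X_H]^2\le C\ell\sigma^2$. For $d=2$, the same bound follows from $[X_H]^2\le2\|X_H\|_\infty\|X_H'\|_1$ and the Cauchy–Schwarz inequality. The seminorm $[\,\cdot\,]$ is invariant under monotone reparametrization and is bounded by total variation. Summing over $H$ and using (12), we get
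$$\mathbb E\Big(\int[\Gamma^{\mathbf Z}_\vartheta-\check\Gamma_\vartheta]^2d\vartheta\Big)^{1/2}\le C\ell^{3/2}\sigma+C/m.$$
By minimality, the same distance between $\Gamma^{\mathbf Z}$ and $\Gamma^{\widetilde{\mathbf Z}}$ is at most twice the distance between $\Gamma^{\mathbf Z}$ and $\check\Gamma$. Lemma B.2 completes this case.

*The case $d\ge4$: the pilot.* By Lemma 2.3, there is a number $\tau$ with $1/m\le\tau\le C\log^{\gamma_1}(m/\delta)/(m\varepsilon)$, where $\gamma_1$ is absolute, such that (4) is at most $\tau$ at $\mathbf Z'=\mathbf Z$ with probability at least $1-1/m$. On this event, (4) is also at most $\tau$ at $\mathbf Z^0$. So, for all $(\vartheta,t)$ and every $\zeta$ used,
$$|G-G^0|\le\zeta(G+G^0)+2\tau/\zeta.$$
Since $\zeta\le1/4$, this implies $|G-G^0|\le3(\zeta G+\tau/\zeta)$. Complementary halfspaces give the same bound with $1-G$ in place of $G$. Optimizing over $\zeta$,
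$$|G-G^0|\le C(\sqrt{\tau w}+\tau),\qquad w=\min(G,1-G).\tag{13}$$

The identity $Q(s)=-1+\int_{-1}^1\mathbf 1\{G(t)<s\}dt$ and the definition of $\hat q$ give
$$\hat q_k-q_k^{\mathbf Z}=\int_{-1}^1\!\int_{G^0}^{G}\big(e_k(s)-e_k(G^0)\big)ds\,dt-\int_{-1}^1e_k(G^0)\,\xi\,dt-\int_{-1}^1e_k(G^0)\,\xi'\,dt.\tag{14}$$
By (12), the last term is $O(1/m)$ uniformly in $k$ and $\vartheta$. Its seminorm is therefore at most $C/m$.

*The linearization error.* Consider the inner integral in the first term of (14), and let $C_1$ be a large constant.

- If $w\le C_1\tau$, the integral is at most $C\tau$ by (13).
- If $w>C_1\tau$, then $|G-G^0|\le\min(w/2,C\sqrt{\tau w})$. Since $|e_k'(s)|\le Ck/(s(1-s))$, the integral is at most $Ck|G-G^0|^2/w\le Ck\tau$.

On the pilot event, the first term of (14) thus has seminorm at most
$$C\tau\sum_KK^{3/2-\beta}\le C\ell\tau,$$
because $\beta\ge3/2$. Off this event its seminorm is at most $C$, which adds $C/m$ to the expectation.

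*The noise.* Condition on the pilot, which is independent of the $W_j$. The middle term of (14) equals
$$N_k=\frac{2\sigma}\pi\sum_jj^{-1/2}b_{kj}W_j,\qquad b_{kj}(\vartheta)=\int_0^\pi e_k\big(G^0_\vartheta(\cos\phi)\big)\sin\phi\,\sin j\phi\,d\phi.$$
Bessel's inequality gives $\sum_jb_{kj}(\vartheta)^2\le\pi^2$, whatever the pilot is.

Let $b$ be a bounded function on the sphere, viewed as a multiplication operator. The identity $\sum_iY_i^2=D_j$ shows that its Hilbert–Schmidt norms satisfy $\|b\Pi_j\|_{HS}^2=\|\Pi_jb\|_{HS}^2=D_j\|b\|_2^2$. Hence
$$\mathbb E\|\Pi_K(bW_j)\|_2^2=\|\Pi_Kb\Pi_j\|_{HS}^2\le\min(D_K,D_j)\,\|b\|_2^2.$$
Since $\min(D_K,D_j)/j\le CK^{d-2}$ for every $j$, independence of the $W_j$ gives
$$\mathbb E\sum_{k\le K}\|\Pi_KN_k\|_2^2\le C\sigma^2K\cdot K^{d-2}=C\sigma^2K^{2\beta}.$$
Thus $\mathbb E\|(N_k)\|_*\le C\ell\sigma$.

Altogether, $\mathbb E\|\hat q-q^{\mathbf Z}\|_*\le C\ell(\tau+\sigma)$. Minimality gives $\|q^{\widetilde{\mathbf Z}}-q^{\mathbf Z}\|_*\le2\|\hat q-q^{\mathbf Z}\|_*$, which completes the proof. ∎

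### B.4 Other Proofs

**Proof of Theorem 4.1.** Privacy is part of Proposition 5.2. The bound is trivial if $m\varepsilon<1$. Rounding moves each record by at most $\sqrt d/m$, so it moves every quantile function and every field uniformly by at most that amount. Apply Propositions 5.1 and 5.2 to the rounded dataset. ∎

**Proof of Proposition 4.2(a).** We have $\int V_{\mu,\mathbf Z}\,d\mu=\bar z/d$, where $\bar z$ is the sample mean. Let $j=\lfloor1/\varepsilon\rfloor$. Take two datasets that differ in $j$ records and whose means are $2j/m$ apart. Iterating Definition 2.1, the two output laws satisfy $\mathbb P(E)\le e\,\mathbb P'(E)+1/2$ for every event $E$. Every test between them therefore errs with probability at least $1/8$ on one of them. The two fields are at least $2j/(md)$ apart in $L^1(\mu)$, so the risk is at least $j/(8md)$. ∎

**Proof of Corollary 6.1.** Part (a) follows from (2) and (3). For (b), expanding the square in the quantile formula for $W_2^2$ gives
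$$SW_2^2(\mu,P_{\mathbf Z})=\frac1d\int|x|^2d\mu+\frac1d\int|z|^2dP_{\mathbf Z}-2\int x\cdot V_{\mu,\mathbf Z}(x)\,d\mu.$$
Let $\mathcal E$ be the supremum in (3). Split the last integral at $|x|=\log m$ and use (R2). This shows that $\mathscr L_{\mathbf Z}-\mathscr L_{\widetilde{\mathbf Z}}$ is within $2\mathcal E\log m+C/m$ of a constant, uniformly on $\Theta$. Comparing $\hat\theta$ with any other parameter and taking expectations gives the claim. ∎
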